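# A sharp tolerance threshold for the convergence of smoothing, penalty and barrier methods with gradient-related steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study methods for inequality constrained optimization which minimize a sequence of merit functions: the log-sum-exp smoothing of the $\ell_\infty$ penalty, the quadratic penalty, or the logarithmic barrier. The parameter $\mu$ is reduced, by a factor bounded away from zero and one, when the gradient of the merit function is of order $\mu^a$. The inner steps satisfy uniform angle and sufficient decrease conditions. We show that $a=1$ is the exact threshold for convergence of the whole sequence of iterates.

If $a<1$ and the data are subanalytic, every bounded run has finite length and converges. Only the quadratic penalty needs a constraint qualification for this. If $a\ge1$, which includes the customary tolerance proportional to $\mu$, there is a polynomial problem in five variables, satisfying the Mangasarian–Fromovitz condition, on which every such method oscillates forever. This happens from an open set of starting points, for all small initial values of $\mu$.

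As an application we give a coordinate search with automatic penalty update in which $\mu$ is the $q$-th power of the stepsize, $0<q<1$. Under an extended Mangasarian–Fromovitz condition, its bounded runs are guaranteed to converge to a single Karush-Kuhn-Tucker point if and only if $q>1/2$.

**Key words:** smoothing methods, penalty and barrier methods, derivative-free optimization, Łojasiewicz inequality, convergence of iterates

**AMS subject classifications:** 65K05, 90C30, 90C56

## 1. Introduction

The subject of this paper is the problem

$$\min\ f(x)\quad\text{s.t.}\quad g(x)\le0, \tag{1}$$

with $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$. A classical way to solve it [10] is to minimize approximately, for decreasing values of $\mu>0$, one of the functions

$$F_\mu(x)=f(x)+\frac{\mu}{\epsilon}\ln\Big(1+\sum_{i=1}^m e^{g_i(x)/\mu}\Big), \tag{2}$$

$$F_\mu(x)=f(x)+\frac1{2\mu}\sum_{i=1}^m\max\{0,g_i(x)\}^2, \tag{3}$$

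$$F_\mu(x)=f(x)-\mu\sum_{i=1}^m\ln(-g_i(x)). \tag{4}$$

We call these the *smoothing*, *penalty* and *barrier* cases. Function (2) smooths the exact penalty $f+\epsilon^{-1}\max\{0,g_1,\dots,g_m\}$, where $\epsilon>0$ is fixed. Function (4) is $+\infty$ unless $g(x)<0$.

In [15] Liuzzi and Lucidi, building on [16], minimize a function of type (2) without derivatives. They tie $\mu$ to the $q$-th power of the stepsize, for any $q\in(0,1)$, and prove that the accumulation points of a certain subsequence are Karush-Kuhn-Tucker (KKT) points. In effect, $\mu$ is reduced when $\|\nabla F_\mu\|=O(\mu^a)$ with $a=1/q-1$. The smoothing gradient method in [7] uses $a=1$, and so does the choice of parameters with the best complexity bound in [11]. The convergence results of these papers, like those of the derivative-free penalty-interior point method in [6], concern accumulation points.

For a *fixed* analytic or semialgebraic merit function much more is known. In [1, 2] the Łojasiewicz inequality is used to prove that the whole sequence generated by a descent method converges, and in [5] this is done for sequential quadratic programming. The argument does not apply directly when the merit function changes infinitely often.

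In [13, 3] the convergence of exact central or critical paths is studied under analytic or algebraic assumptions, and in [12] it is shown to fail for general smooth data. An algorithm, however, need not follow a single path. In [17, 18] Tao gives counterexamples and whole-sequence convergence theorems for full-splitting methods with variable smoothing. Those theorems impose conditions on the sequence of smoothing parameters, whereas here the parameter is driven by a stationarity test.

We ask whether the iterates converge when the data are analytic and $\mu$ is reduced at tolerance $\mu^a$. The answer depends on the exponent, which plays no such role in [15].

- **For $a<1$ they converge** (Theorem 4.1). Every bounded run has finite length, and the outer iterates converge R-linearly. No second-order condition or isolatedness of the solutions is needed. A constraint qualification is needed for convergence only in the penalty case.

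- **For $a\ge1$ they need not converge** (Theorem 5.1). Given the tolerance constant, the range of reduction factors and $\epsilon<1$, a single polynomial problem defeats all three merit functions and every admissible inner solver. The failure occurs from an open set of starting points, whenever the initial $\mu$ is small.

- **Without derivatives the threshold is $q=1/2$** (Theorem 6.1). We prove this for a coordinate search modelled on [15], including its automatic choice of $\epsilon$.

Solving the subproblems more accurately can therefore destroy convergence. A reduction of $\mu$ makes available a decrease of order $\mu$ in the merit function. Steps with slope at least $\mu^a$ can turn this into a displacement of order at most $\mu^{1-a}$, which is summable when $a<1$. The counterexample shows that at $a=1$ a displacement of fixed size can really occur after every reduction.

Both results assume that the inner steps satisfy a uniform angle condition. This covers gradient methods with Armijo linesearch and coordinate search with complete polling. It does not cover unmodified Newton steps.

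Section 2 describes the class of methods. Section 3 proves a Łojasiewicz inequality for approximate KKT pairs and some estimates for (2)–(4). Sections 4 and 5 treat $a<1$ and $a\ge1$ respectively. Section 6 contains the derivative-free method, and Section 7 lists some open questions.

## 2. A sequential minimization framework

### 2.1. Definitions and assumptions

Norms are Euclidean. We call a set or function *definable* if it is globally subanalytic, that is, definable in the structure $\mathbb R_{\rm an}$ [9]. The next assumption holds throughout. It is satisfied by real analytic functions and by $C^2$ semialgebraic functions.

**Assumption 1.** *The functions $f,g_1,\dots,g_m$ are $C^2$, and their restrictions to every compact box are definable.*

The extended Mangasarian–Fromovitz constraint qualification (EMFCQ) holds at $x$ if some vector $d$ satisfies $\nabla g_i(x)^\top d<0$ for all $i$ with $g_i(x)\ge0$. This is Assumption 2 of [15] in the absence of explicit linear constraints.

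**Scheme SM**

**Data.** $a,c,\Gamma>0$, $\ 0<\sigma_1\le\sigma_2<1$, $\ \mu_0\in(0,1]$, and a starting point at which $F_{\mu_0}$ is finite. Set $j=0$.

**Step 1.** *(Stage $j$)* Let $\mu=\mu_j$. From the current point make finitely many steps $x\to x^+$, possibly none, each satisfying

$$F_\mu(x)-F_\mu(x^+)\ \ge\ c\,\|x^+-x\|\,\max\big\{\|\nabla F_\mu(x)\|,\ \|x^+-x\|,\ \mu^a\big\}, \tag{5}$$

and ending at a point $\hat x_j$ with

$$\|\nabla F_\mu(\hat x_j)\|\le\Gamma\mu^a. \tag{6}$$

**Step 2.** *(Parameter update)* Choose $\mu_{j+1}\in[\sigma_1\mu_j,\sigma_2\mu_j]$, increase $j$ by one and go to Step 1.

A *run* is the sequence of all points visited, and its *length* is the sum of the lengths of all steps.

The first two terms of the maximum in (5) give the descent conditions of [1] and [2]. The third says that the subproblem is not solved far beyond its tolerance. For example, take the gradient method with Armijo constant $c_1$ and stepsizes at most $\bar t$, stopped as soon as (6) holds. It satisfies (5) with $c=c_1\min\{1,\Gamma,1/\bar t\}$.

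### 2.2. Properties of definable functions

We use the following facts [8, 9].

- Arithmetic operations, rational powers, derivatives, infima and first-order formulas preserve definability. A definable subset of $\mathbb R$ is a finite union of points and intervals.
- A definable family of nonempty sets $A(r)$ has a definable selection $r\mapsto w(r)\in A(r)$.
- A definable function $\varphi:(0,\bar r)\to\mathbb R$ either vanishes near $0$, or has there a convergent expansion $\sum_{k\ge k_0}c_kr^{k/N}$ with $k_0\in\mathbb Z$, $N\in\mathbb N$ and $c_{k_0}\ne0$.

By the last fact, for small $r$ and some constant $C$,

$$|\varphi'(r)|\le C\,|\varphi(r)|/r,\qquad\text{and}\qquad|\varphi'(r)|\le Cr^{1/N-1}\ \text{ if $\varphi$ is bounded}. \tag{7}$$

In particular, bounded definable curves have finite length near $r=0$. Moreover, a positive definable function is bounded below near $0$ by a power of $r$.

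## 3. A Łojasiewicz inequality and preliminary results

The first result is a gradient inequality for the Lagrangian. It requires neither feasibility nor bounded multipliers. It only asks that the complementarity error be small compared with the objective gap. The proof adapts the device, used in [14], of following a curve of points with almost minimal gradient.

**Proposition 3.1.** *Let $K$ be a compact box, $\bar f\in\mathbb R$, and let $\delta>0$ be rational. There exist $\vartheta_0\in(0,1)$ and $\bar r>0$ such that*

$$\Big\|\nabla f(x)+\sum_i\lambda_i\nabla g_i(x)\Big\|\ge r^{\vartheta_0}$$

*whenever $x\in K$, $\lambda\in\mathbb R^m$, $r=f(x)-\bar f\in(0,\bar r)$ and $\sum_i|\lambda_ig_i(x)|\le r^{1+\delta}$.*

**Proof.** Let $A(r)$ be the set of pairs $(x,\lambda)\in K\times\mathbb R^m$ with $f(x)-\bar f=r$ and $\sum_i|\lambda_ig_i(x)|\le r^{1+\delta}$. If $A(r)$ is empty for all small $r$, there is nothing to prove. Otherwise it is nonempty for all small $r$.

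Write $v(x,\lambda)=\nabla f(x)+\sum_i\lambda_i\nabla g_i(x)$ and let $M(r)$ be the infimum of $\|v\|$ on $A(r)$. Choose a definable selection $(x(r),\lambda(r))\in A(r)$ along which $\|v\|\le M(r)+r$.

Put $\varphi_i(r)=g_i(x(r))$. Differentiating $f(x(r))=\bar f+r$ and using (7), we get for small $r$

$$v^\top x'(r)=1+\sum_i\lambda_i\varphi_i'\ \ge\ 1-\frac Cr\sum_i|\lambda_i\varphi_i|\ \ge\ 1-Cr^\delta\ \ge\ \frac12 .$$

Since $x(r)$ is bounded, $\|x'(r)\|\le Cr^{1/N-1}$ for suitable $C$ and $N$. Hence $M(r)+r\ge r^{1-1/N}/(2C)$, and any $\vartheta_0\in(1-1/N,1)$ has the required property. □

**Lemma 3.2.** *If EMFCQ holds on a compact set $K$, there is $\chi>0$ such that*

$$\Big\|\sum_i\lambda_i\nabla g_i(x)\Big\|\ge\chi\sum_i\lambda_i$$

*for all $x\in K$ and all $\lambda\ge0$ with $\lambda_i=0$ whenever $g_i(x)<-\chi$.*

**Proof.** Otherwise, normalizing and passing to a limit, we find $x\in K$ and a nonzero $\lambda\ge0$, supported on $\{i:g_i(x)\ge0\}$, with $\sum_i\lambda_i\nabla g_i(x)=0$. Multiplying by the vector $d$ of EMFCQ gives a contradiction. □

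The next proposition connects the three merit functions with Proposition 3.1.

**Proposition 3.3.** *Let $K$ be compact, and in the penalty case let EMFCQ hold on $K$. There are data $(\tilde f,\tilde g)$ satisfying Assumption 1, a compact box $\tilde K$, and constants $C_0,\bar\mu>0$ with the following property. If $x\in K$, $\mu\le\bar\mu$, $F_\mu(x)<\infty$ and $\|\nabla F_\mu(x)\|\le1$, then:*

*(i) there exist $\tilde x\in\tilde K$ and $\lambda$ such that*

$$\Big\|\nabla\tilde f(\tilde x)+\sum_i\lambda_i\nabla\tilde g_i(\tilde x)\Big\|=\|\nabla F_\mu(x)\|,$$

$$|F_\mu(x)-\tilde f(\tilde x)|+\sum_i|\lambda_i\tilde g_i(\tilde x)|\le C_0\,\mu|\ln\mu|;$$

*(ii) $F_{\mu'}(x)\le F_\mu(x)+C_0(\mu-\mu')$ for all $\mu'\in[\sigma_1\mu,\mu]$.*

**Proof.** We take $\bar\mu\le1/e$, so that $\mu\le\mu|\ln\mu|$.

*Smoothing case.* Put $f_0=f$, $f_i=f+g_i/\epsilon$, $P=\max_{0\le i\le m}f_i$ and $\nu=\mu/\epsilon$. Then $F_\mu=\nu\ln\sum_{i=0}^me^{f_i/\nu}$. This expression is nondecreasing in $\nu$, which gives (ii), and $0\le F_\mu-P\le\nu\ln(m+1)$.

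The weights $w_i=e^{(f_i-F_\mu)/\nu}$ sum to one and satisfy

$$\nabla F_\mu=\sum_{i=0}^mw_i\nabla f_i,\qquad w_i(P-f_i)\le(P-f_i)e^{-(P-f_i)/\nu}\le\nu .$$

So (i) holds for $\tilde f(x,z)=z$ and $\tilde g_i(x,z)=f_i(x)-z$, $0\le i\le m$, with $\tilde x=(x,P(x))$ and $\lambda=w$.

In the other two cases we take $(\tilde f,\tilde g,\tilde x)=(f,g,x)$ and let $\tilde K$ be a box containing $K$.

*Penalty case.* With $\lambda_i=\max\{0,g_i(x)\}/\mu$ we have $\nabla F_\mu=\nabla f+\sum_i\lambda_i\nabla g_i$. By Lemma 3.2, $\|\lambda\|$ is bounded independently of $x$ and $\mu$. Both claims follow from

$$F_\mu-f=\tfrac12\mu\|\lambda\|^2,\qquad\sum_i|\lambda_ig_i|=\mu\|\lambda\|^2,\qquad F_{\mu'}-F_\mu=\frac{\mu}{2\mu'}\|\lambda\|^2(\mu-\mu').$$

*Barrier case.* With $\lambda_i=-\mu/g_i(x)$ we have $\nabla F_\mu=\nabla f+\sum_i\lambda_i\nabla g_i$ and $\sum_i|\lambda_ig_i|=m\mu$. Claim (ii) follows from $F_{\mu'}-F_\mu=(\mu-\mu')\sum_i\ln(-g_i)$, because $-g_i$ is bounded above on $\tilde K$.

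It remains to bound $|F_\mu-f|$. Consider the sets

$$\Sigma_\mu=\Big\{x\in\tilde K:\ g(x)<0,\ \ \Big\|\nabla f(x)-\mu\sum_i\frac{\nabla g_i(x)}{g_i(x)}\Big\|\le1\Big\},$$

which form a definable family.

Fix $\mu$ and $i$, and suppose that the infimum of $-g_i$ on $\Sigma_\mu$ is zero. Then there is a definable curve $x(r)\in\Sigma_\mu$, defined for small $r>0$, with $-g_i(x(r))=r$. This curve has finite length and $\|\nabla F_\mu\|\le1$ on it, so $F_\mu$ is bounded along it. But $F_\mu(x(r))\to+\infty$, a contradiction.

Therefore $\min\{1,\inf_{\Sigma_\mu}(-g_i)\}$ is a positive definable function of $\mu$. It is at least $\mu^N$ for some $N$ and all small $\mu$. Hence $|F_\mu-f|\le C\mu|\ln\mu|$ on $\Sigma_\mu$. □

## 4. Convergence of the whole sequence for $a<1$

**Theorem 4.1.** *Let $0<a<1$ and consider a bounded run of Scheme SM. In the penalty case suppose that EMFCQ holds on the closure of the run. Then the run has finite length and converges to a point $x^\star$, and there are $C,\rho>0$ such that*

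$$\|\hat x_j-x^\star\|\le C\mu_j^{\rho}\qquad\text{for all }j.$$

*The limit is a KKT point of Problem (1) in the penalty case, in the barrier case if EMFCQ holds at $x^\star$, and in the smoothing case if $x^\star$ is feasible.*

**Proof.** Apply Proposition 3.3 to the closure $K$ of the run. Discard finitely many stages, so that $\mu\le\bar\mu$ and $\Gamma\mu^a\le1$.

List the states $(x,\mu)$ in order, so that two consecutive states differ either by a step or by a parameter update. As is usual for smoothing methods (see, e.g., [4]), we add a multiple of $\mu$ to the merit function. The quantity $F_\mu(x)+C_0\mu$ does not increase at a step, by (5). It does not increase at an update, by (6) and Proposition 3.3(ii). By Proposition 3.3(i) it is bounded below at the ends of the stages. So it decreases to a finite limit $\bar f$, and we set

$$\Lambda=F_\mu(x)+C_0\mu-\bar f\ \ge0 .$$

Choose $a<b<\beta<1$ and a rational $\delta>0$ with $1+\delta<\beta/b$. Let $\vartheta_0$ be given by Proposition 3.1 for $(\tilde f,\tilde g)$, $\tilde K$, $\bar f$ and $\delta$. Put $\vartheta=\max\{\vartheta_0,a/b\}<1$. We claim that all sufficiently late states satisfy

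$$\max\{\|\nabla F_\mu(x)\|,\ \mu^a\}\ \ge\ \tfrac12\Lambda^{\vartheta}. \tag{8}$$

We may assume $\Lambda\le1$. The claim is clear if $\|\nabla F_\mu(x)\|>1$. If $\Lambda\le\mu^b$, it follows from $\mu^a\ge\Lambda^{a/b}$.

In the remaining case, take $\tilde x$ and $\lambda$ from Proposition 3.3(i) and put $r=\tilde f(\tilde x)-\bar f$. For small $\mu$,

$$|r-\Lambda|+\sum_i|\lambda_i\tilde g_i(\tilde x)|\le\mu^\beta\le\Lambda^{\beta/b}.$$

Since $\Lambda\to0$, for late states this gives $\Lambda/2\le r\le2\Lambda$ and $\sum_i|\lambda_i\tilde g_i(\tilde x)|\le r^{1+\delta}$. Proposition 3.1 then yields $\|\nabla F_\mu(x)\|\ge(\Lambda/2)^{\vartheta_0}$, which proves (8).

Now consider a nonzero step which changes $\Lambda$ into $\Lambda^+$. By (5), $\Lambda>0$. By concavity, (5) and (8),

$$\Lambda^{1-\vartheta}-(\Lambda^+)^{1-\vartheta}\ \ge\ (1-\vartheta)\Lambda^{-\vartheta}(\Lambda-\Lambda^+)\ \ge\ \tfrac12c(1-\vartheta)\|x^+-x\| .$$

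Updates do not move $x$ and do not increase $\Lambda$. Summing as in [1], the length of the run after any late state is at most $2\Lambda^{1-\vartheta}/(c(1-\vartheta))$. So the run has finite length and converges.

At the end of stage $j$, (6) and (8) give $\Lambda^\vartheta\le2\max\{1,\Gamma\}\mu_j^a$. This proves the rate with $\rho=a(1-\vartheta)/\vartheta$.

Finally, in each case

$$\nabla F_{\mu_j}(\hat x_j)=\nabla f(\hat x_j)+\sum_{i=1}^m\lambda_i^j\nabla g_i(\hat x_j)\to0,$$

where $\lambda^j\ge0$, and $\lambda^j_i\to0$ if $g_i(x^\star)<0$. It suffices to check that $\lambda^j$ is bounded and $x^\star$ is feasible.

In the smoothing case $\lambda^j_i=w_i/\epsilon\le1/\epsilon$, and feasibility is assumed. In the penalty case $\lambda^j$ is bounded by Lemma 3.2, so $\max\{0,g_i(\hat x_j)\}=\mu_j\lambda_i^j\to0$. In the barrier case $x^\star$ is feasible, and if $\lambda^j$ were unbounded, a limit of $\lambda^j/\|\lambda^j\|$ would contradict EMFCQ at $x^\star$. □

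## 5. Case study: a polynomial problem on which every method with $a\ge1$ oscillates

**Theorem 5.1.** *Let $0<\sigma_1\le\sigma_2<1$, $\Gamma>0$ and $\epsilon\in(0,1)$. There exist $\ell>0$ and an instance of Problem (1), with $n=5$, $m=2$, polynomial data and EMFCQ at every point, having the following property.*

*Take any of the functions (2)–(4), any $a\ge1$, any $c>0$ and any sufficiently small $\mu_0$. Then there is a nonempty open set of starting points from which every run of Scheme SM satisfies:*

*(i) the first coordinate of $\hat x_j$ is at most $-\ell/2$ for even $j$ and at least $\ell/2$ for odd $j$;*

*(ii) the run stays in the unit ball, and its accumulation points are global solutions;*

*(iii) in the smoothing case with $\epsilon\le1/2$, every $\hat x_j$ is feasible.*

The problem has variables $x=(v,y,s,z)\in\mathbb R^2\times\mathbb R^3$. When $\mu$ is reduced, $s$ and $z$ adjust before $y$ and $v$ can move appreciably. This increases the ratio $u=y^2/s$. In the variables $(v,u)$ the merit function has two valleys, twisted around each other by half a turn. The increase of $u$ carries the iterate from the bottom of one valley to the upper part of the other.

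### 5.1. Construction of the problem

Let $\bar\xi=(1,0)$. For an even integer $p$ put

$$\kappa_1=\sigma_1^{-1/p},\qquad\kappa_2=\sigma_2^{-1/p},\qquad t(u)=\frac{u-1}{\kappa_1-1}.$$

We need a polynomial curve $\omega:\mathbb R\to\mathbb R^2$ and an even $p\ge4\deg\omega$ such that $\kappa_1\le3/2$ and

$$\omega(0)=\bar\xi,\qquad\|\omega(t)\|^2\ge\tfrac34\ \text{ for }|t|\le2,\qquad\|\omega(t(\kappa))+\bar\xi\|\le\tfrac1{20}\ \text{ for }\kappa\in[\kappa_2,\kappa_1]. \tag{9}$$

If $\sigma_1=\sigma_2\ge1/25$, one can take $\omega(t)=(1-2t,\ 4t(1-t))$ and $p=8$.

In general, let $t_0=\ln\sigma_2/(2\ln\sigma_1)$. Take a continuous curve on the unit circle which equals $\bar\xi$ for $t\le0$ and $-\bar\xi$ for $t\ge t_0$. Approximate it within $1/40$ on $[-2,2]$ by a polynomial curve, and translate the latter so that $\omega(0)=\bar\xi$. As $p\to\infty$ we have $\kappa_1\to1$ and $t(\kappa_2)\to2t_0$. So all the requirements hold for large even $p$. Note that $p\ge4$ in all cases.

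Writing $\omega$ for $\omega(t(u))$, define

$$h(\xi,u)=\|\xi-\omega\|^2\,\|\xi+\omega\|^2+\tfrac14t(u)^2,\qquad H(\xi,y,s)=s^p\,h(\xi,y^2/s).$$

Since $h$ has degree at most $p$ in $u$, $H$ is a polynomial. It is nonnegative because $p$ is even. For small constants $\eta,\ell>0$, to be chosen in this order, the problem is

$$\min\ \ z+\tfrac14s^p+\eta H(v/\ell,y,s)\qquad\text{s.t.}\qquad-z\le0,\quad-z-s^p\le0. \tag{10}$$

EMFCQ holds everywhere, with $d$ the unit vector in the $z$ direction. The objective is nonnegative on the feasible set, so all points $(v,0,0,0)$ are global solutions.

**Lemma 5.2.** *The set $\{h\le1/2\}$ is compact, and on it $u>0$ and $\xi^\top\omega\ne0$. The only critical points of $h$ in this set are $(\pm\bar\xi,1)$, where $h=0$.*

**Proof.** On this set $|t|\le\sqrt2$. Hence $u\ge1-\sqrt2/2>0$ and $\|\omega\|^2\ge3/4$. The first term of $h$ is

$$Q=(\|\xi\|^2+\|\omega\|^2)^2-4(\xi^\top\omega)^2\ \ge\ (\|\xi\|^2-\|\omega\|^2)^2,$$

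so the set is bounded. If $\xi^\top\omega=0$, then $Q\ge9/16>1/2$, which is excluded.

The equation $\nabla_\xi Q=0$ reads $(\|\xi\|^2+\|\omega\|^2)\xi=2(\xi^\top\omega)\omega$. Its nonzero solutions are $\xi=\pm\omega$. There $Q$ attains its minimum value $0$, so $\partial_uQ=0$ as well. Then $\partial_uh=0$ forces $t=0$. □

### 5.2. Proof of Theorem 5.1

We fix one of the three merit functions. The argument works for all sufficiently small $\eta$ and, given $\eta$, for all sufficiently small $\ell$. Hence one choice serves for all three.

**Step 1. Rescaling.** Introduce $X=(\xi,Y,S,\zeta)$ by

$$v=\ell\xi,\qquad y=\mu^{1/(2p)}Y,\qquad s=\mu^{1/p}S,\qquad z=\mu\zeta .$$

Up to an additive term depending only on $\mu$, we have $F_\mu(x)=\mu G(X)$, where

$$G(X)=\Psi(\zeta,S^p)+\eta H(\xi,Y,S),\qquad\Psi(\zeta,R)=\zeta+\tfrac14R+\Pi(-\zeta,-\zeta-R).$$

The function $G$ depends on neither $\mu$ nor $\ell$. The function $\Pi$ is given in the table below. The equation $\nabla\Psi=0$ means $\nabla\Pi=(3/4,1/4)$, and its unique solution $b^\star=(\zeta^\star,R^\star)$ is also listed.

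| case | $\Pi(r_1,r_2)$ | $\zeta^\star$ | $R^\star$ |
|---|---|---|---|
| smoothing | $\epsilon^{-1}\ln(1+e^{r_1}+e^{r_2})$ | $\ln\frac{4(1-\epsilon)}{3\epsilon}$ | $\ln3$ |
| penalty | $\frac12\sum_i\max\{0,r_i\}^2$ | $-3/4$ | $1/2$ |
| barrier | $-\sum_i\ln(-r_i)$ | $4/3$ | $8/3$ |

In each case $\Psi$ is convex, lower semicontinuous and $C^1$ on its open domain. Near $b^\star$ it is $C^2$ with positive definite Hessian. So its sublevel sets are compact. Moreover, with $\Psi^\star=\Psi(b^\star)$, there is $C_1$ such that for all small $\delta>0$

$$\|\nabla\Psi(b)\|\le\delta\quad\Longrightarrow\quad\|b-b^\star\|\le C_1\delta,\qquad\Psi(b)-\Psi^\star\le C_1\delta^2. \tag{11}$$

At a point $X$, the function $\Psi$ and its derivatives are always evaluated at $b=(\zeta,S^p)$, and $\omega$ at $t(Y^2/S)$.

Put $S^\star=(R^\star)^{1/p}$, $Y^\star=\sqrt{S^\star}$ and $X_\pm=(\pm\bar\xi,Y^\star,S^\star,\zeta^\star)$. Then $G\ge\Psi^\star=G(X_\pm)$ everywhere. The gradients are related by

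$$\nabla F_\mu=\big(\mu\ell^{-1}\nabla_\xi G,\ \ \mu^{1-1/(2p)}\partial_YG,\ \ \mu^{1-1/p}\partial_SG,\ \ \partial_\zeta G\big). \tag{12}$$

An update $\mu\to\sigma\mu$ leaves $x$ unchanged, and so replaces $X$ by

$$D_\sigma X=(\xi,\ \sqrt\kappa\,Y,\ \kappa S,\ \zeta/\sigma),\qquad\kappa=\sigma^{-1/p}\in[\kappa_2,\kappa_1].$$

**Step 2. Two traps.** Let

$$\mathcal T=\{X:\ G(X)\le\Psi^\star+\tfrac25\eta R^\star\}.$$

On $\mathcal T$ we have $\Psi\le\Psi^\star+\frac25\eta R^\star$. For small $\eta$ this implies $S^p\ge\frac45R^\star$, and therefore $h(\xi,Y^2/S)\le1/2$. By Lemma 5.2, $\mathcal T$ is compact, and on it $S>0$, $Y\ne0$ and $\xi^\top\omega\ne0$. Define

$$\mathcal T_\pm=\{X\in\mathcal T:\ Y>0,\ \pm\xi^\top\omega>0\}.$$

The sets $\mathcal T_+$, $\mathcal T_-$ and $\mathcal T\cap\{Y<0\}$ partition $\mathcal T$. Their projections on the variables $(\xi,Y,S)$ are compact and disjoint, hence at mutual distance at least some $d_0>0$.

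Where $Y,S>0$ we may use $(\xi,u,\zeta,R)=(\xi,Y^2/S,\zeta,S^p)$ as coordinates. In them $G=\Psi(\zeta,R)+\eta R\,h(\xi,u)$. At a critical point in $\mathcal T_\pm$ we have $\nabla h=0$, hence $h=0$ by Lemma 5.2, hence $\nabla\Psi=0$. So $X_\pm$ is the only critical point of $G$ in $\mathcal T_\pm$.

**Step 3. The region visited at the beginning of a stage.** Put

$$E=1+\max_{\sigma\in[\sigma_1,\sigma_2]}\Psi(b^\star/\sigma)-\Psi^\star,\qquad\mathcal Y=[\sqrt{\kappa_2}\,Y^\star,\ \sqrt{\kappa_1}\,Y^\star].$$

Suppose $\xi=\pm\bar\xi$, $Y\in\mathcal Y$ and $S=S^\star$. Then $u\in[\kappa_2,\kappa_1]$, so (9) gives $\mp\xi^\top\omega>0$ and

$$H\le R^\star\Big(\big(\tfrac{41}{20}\big)^2\tfrac1{400}+\tfrac14\Big)<\tfrac13R^\star .$$

By continuity there is $\rho_0\in(0,1]$, independent of $\eta$, such that

$$\|\xi\mp\bar\xi\|,\ \operatorname{dist}(Y,\mathcal Y),\ |S-S^\star|\le\rho_0\quad\Longrightarrow\quad Y,S>0,\quad\mp\xi^\top\omega>0,\quad H\le\tfrac13R^\star. \tag{13}$$

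Consider the compact sets, also independent of $\eta$,

$$\mathcal W_\pm=\{X:\ \|\xi\mp\bar\xi\|\le\rho_0,\ \ \operatorname{dist}(Y,\mathcal Y)\le\rho_0,\ \ S\ge S^\star/2,\ \ \Psi\le\Psi^\star+E\}.$$

Set $\delta=\eta^{2/3}$ and $c_2=\min\{1/2,\ p(S^\star/2)^{p-1}/4\}$. For small $\eta$, every $X\in\mathcal W_\pm$ satisfies

$$\|\nabla\Psi\|\le\delta\quad\Longrightarrow\quad X\in\mathcal T_\mp, \tag{14}$$

$$\|\nabla\Psi\|>\delta\quad\Longrightarrow\quad\max\{|\partial_SG|,|\partial_\zeta G|\}\ge c_2\delta. \tag{15}$$

To prove (14), note that (11) gives $|S-S^\star|\le\rho_0$. Then (11) and (13) give

$$G-\Psi^\star\le C_1\eta^{4/3}+\tfrac13\eta R^\star\le\tfrac25\eta R^\star,$$

and the signs in (13) place $X$ in $\mathcal T_\mp$.

To prove (15), note that $\partial_\zeta G=\partial_\zeta\Psi$ and $\partial_SG=pS^{p-1}\partial_R\Psi+\eta\,\partial_SH$. One of the two partial derivatives of $\Psi$ exceeds $\delta/2$ in modulus. The claim follows because $\partial_SH$ is bounded on $\mathcal W_\pm$ and $\eta=\delta^{3/2}$.

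We now fix $\eta$. There is $\rho_1\in(0,S^\star/2)$ such that, for $X\in\mathcal W_\pm$,

$$S^\star-\rho_1\le S\le S^\star\ \text{ and }\ \|\nabla\Psi\|>\delta\quad\Longrightarrow\quad|\partial_\zeta G|>\rho_1. \tag{16}$$

Otherwise, compactness would give a point $b$ with $R=R^\star$, $\partial_\zeta\Psi(b)=0$ and $\|\nabla\Psi(b)\|\ge\delta$. The first two conditions make $b$ a minimizer of the convex function $\Psi$, which contradicts the third.

**Step 4. Choice of $\ell$.** Define the open subsets of $\mathcal W_\pm$

$$\mathcal S_\pm=\{X:\ \|\xi\mp\bar\xi\|<\rho_0/2,\ \ \operatorname{dist}(Y,\mathcal Y)<\rho_0/2,\ \ S>S^\star,\ \ G<\Psi^\star+E\}.$$

The map $D_\sigma$ preserves $\xi$ and $u$, so $G(D_\sigma X_\pm)=\Psi(b^\star/\sigma)$. It follows that $D_\sigma X_\pm\in\mathcal S_\pm$ for all $\sigma\in[\sigma_1,\sigma_2]$. By compactness there are neighborhoods $U_\pm$ of $X_\pm$ with $D_\sigma U_\pm\subset\mathcal S_\pm$ for all these $\sigma$. If $\zeta^\star>0$, we also require $\zeta>0$ on $U_\pm$.

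By Step 2, we can choose $\ell\le1$ so small that

$$X\in\mathcal T_\pm,\quad\|\nabla G(X)\|\le\Gamma\ell\quad\Longrightarrow\quad X\in U_\pm, \tag{17}$$

and so that $\ell\|X\|\le1$ on $\mathcal W_+\cup\mathcal W_-\cup\mathcal T$. Problem (10) is now fixed.

Given $c$, take $\mu_0$ so small that all $\mu\le\mu_0$ satisfy

$$\mu^{1/(2p)}\le\ell,\qquad c_2\delta\mu^{-1/p}>\Gamma,\qquad\frac{E\mu^{1/(2p)}}{c\,c_2\delta}\le\frac{\rho_0}2, \tag{18}$$

$$\sqrt{E\mu/c}+\frac{E\mu}{c\rho_1}<\mu^{1/p}\min\{\rho_1,d_0\}. \tag{19}$$

Condition (19) can be met because $p>2$.

**Step 5. A stage which starts in $\mathcal S_\pm$ ends in $U_\mp$.** Let $X^0\in\mathcal S_\pm,\ X^1,\dots$ be the rescaled iterates of a stage with parameter $\mu$. Since $G\ge\Psi^\star$, the total decrease of $F_\mu$ during the stage is at most $E\mu$. Thus (5) has two consequences.

(a) Every step has length at most $\sqrt{E\mu/c}$.

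(b) For any $N>0$, the steps starting at points with $\|\nabla F_\mu\|\ge N$ have total length at most $E\mu/(cN)$.

Suppose that $X^0,\dots,X^k$ all lie in $\mathcal W_\pm$ and satisfy $S\ge S^\star-\rho_1$ and $\|\nabla\Psi\|>\delta$. By (12), (15) and (18), at these points

$$\|\nabla F_\mu\|\ge c_2\delta\mu^{1-1/p}>\Gamma\mu\ge\Gamma\mu^a .$$

So the stage cannot end at $X^k$. We show that $X^{k+1}\in\mathcal W_\pm$ and $S^{k+1}\ge S^\star-\rho_1$.

By (b), the steps up to $X^{k+1}$ have total length at most $E\mu^{1/p}/(cc_2\delta)$. By (18), they change $\xi$ and $Y$ by at most $\rho_0/2$. Also $\Psi\le G\le\Psi^\star+E$ at $X^{k+1}$.

Now suppose $S^{k+1}<S^\star-\rho_1$, and let $i\le k$ be the last index with $S^i>S^\star$. By (16) and (12), $\|\nabla F_\mu\|>\rho_1$ at $X^{i+1},\dots,X^k$. Apply (a) to the step from $X^i$, and (b) to the later ones. The variable $s$ then changes by at most $\sqrt{E\mu/c}+E\mu/(c\rho_1)$ between $X^i$ and $X^{k+1}$. By (19) this is less than $\rho_1\mu^{1/p}$, a contradiction.

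By induction, the stage remains in $\mathcal W_\pm$ until it reaches a point of $\mathcal W_\pm$ with $\|\nabla\Psi\|\le\delta$, and it cannot end earlier. By (14), that point belongs to $\mathcal T_\mp$.

The later iterates of the stage remain in $\mathcal T$, because $G$ does not increase. By (a), (18) and (19), each step changes $(\xi,Y,S)$ by less than $d_0$. Hence they remain in $\mathcal T_\mp$.

At the end of the stage, (6), (12) and (18) give $\|\nabla G\|\le\Gamma\ell$. By (17), the stage ends in $U_\mp$.

**Step 6. Conclusion.** Take as starting points those whose rescaling with $\mu_0$ lies in $\mathcal S_+$. By Steps 4 and 5, the stages end alternately in $U_-$ and $U_+$. Since $\|\xi\mp\bar\xi\|<1/2$ on $U_\pm$, we obtain (i).

All rescaled iterates lie in the compact set $\mathcal W_+\cup\mathcal W_-\cup\mathcal T$. Thus $\|x\|\le\ell\|X\|\le1$ and $(y,s,z)\to0$, which gives (ii). In the smoothing case with $\epsilon\le1/2$ we have $\zeta^\star>0$, so $z>0$ at every $\hat x_j$. This gives (iii). □

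**Remark 5.3.** The proof does not use the term $\mu^a$ in (5). Continuing the inner iterations after (6) is satisfied therefore does not help.

Each iterate is located using only the steps that precede it, so the same localization holds for finite initial pieces of a run. In particular, the gradient method with Armijo linesearch stays in a compact subset of the domain of $F_\mu$ during each stage. It therefore completes every stage and oscillates.

The points $X_\pm$ describe two smooth convergent paths of global minimizers of $F_\mu$. The failure is due to the method jumping from one path to the other.

## 6. A derivative-free method and its global convergence

We return to the setting of [15], where only values of $f$ and $g$ are available. We keep the smoothed $\ell_\infty$ penalty, the link $\mu=\alpha^q$, and the idea of reducing $\epsilon$ when a nearly stationary point is infeasible.

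The method differs from Algorithm DeFCon of [15] in three main respects. Polling is complete, the sufficient decrease is divided by $\epsilon\mu$, and there are no barrier terms or explicit linear constraints. Below, $F$ denotes function (2) with the current values of $\mu$ and $\epsilon$.

**Algorithm SCS (smoothing coordinate search)**

**Data.** $x\in\mathbb R^n$, $\ \alpha=\alpha_0\in(0,1]$, $\ \epsilon=\epsilon_0\in(0,1/2]$, $\ \gamma>0$, $\ \theta,q\in(0,1)$.

**Step 1.** *(Poll)* Set $\mu=\alpha^q$. Let $d$ minimize $F(x+\alpha d)$ over the $2n$ signed coordinate vectors, and set $\Delta=F(x)-F(x+\alpha d)$.

**Step 2.** *(Move)* If $\Delta\ge\gamma\alpha^2/(\epsilon\mu)$, choose $t\ge\alpha$ such that

$$F(x)-F(x+td)\ \ge\ \max\Big\{\frac{t\Delta}{2\alpha},\ \frac{\gamma t^2}{\epsilon\mu}\Big\},$$

replace $x$ by $x+td$, and go to Step 1.

**Step 3.** *(Parameter updates)* Otherwise, halve $\epsilon$ if $x$ is infeasible. In either case replace $\alpha$ by $\theta\alpha$ and go to Step 1.

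The value $t=\alpha$ is always admissible in Step 2, and larger values allow extrapolation.

If $f$ is bounded below and $\max_ig_i$ has bounded sublevel sets, the iterates are bounded. Indeed, $\epsilon(F(x)-\inf f)$ never increases during the algorithm and is at least $\max_ig_i(x)$.

**Theorem 6.1.**

*(i) Let $q>1/2$. Suppose that the iterates of Algorithm SCS are bounded and that EMFCQ holds on their closure. Then $\epsilon$ is reduced finitely many times, and the whole sequence has finite length and converges to a KKT point of Problem (1).*

*(ii) Let $q\le1/2$, and let $\gamma$, $\theta$, $\epsilon_0$ be given. There is a polynomial problem, satisfying EMFCQ everywhere, such that for every sufficiently small $\alpha_0$ the iterates are bounded and do not converge, for all starting points in a nonempty open set.*

**Proof.** Put $a=1/q-1$, so that $\alpha/\mu=\mu^a$. A stage is a maximal sequence of iterations with the same $\alpha$. Consecutive stages have $\mu_{j+1}=\theta^q\mu_j$.

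With $w_i=e^{g_i/\mu}/(1+\sum_ke^{g_k/\mu})$ we have

$$\epsilon\nabla F=\epsilon\nabla f+\sum_iw_i\nabla g_i,$$

$$\epsilon\nabla^2F=\epsilon\nabla^2f+\sum_iw_i\nabla^2g_i+\frac1\mu\Big[\sum_iw_i\nabla g_i\nabla g_i^\top-\Big(\sum_iw_i\nabla g_i\Big)\Big(\sum_iw_i\nabla g_i\Big)^{\!\top}\Big].$$

On a given ball, therefore, $\|\epsilon\nabla^2F\|\le L_0+L_1/\mu$. Here $L_1$ is the maximum of the $\|\nabla g_i\|^2$ on the ball, and $L_0$ is independent of $\mu$ and $\epsilon$.

Suppose that this bound is at most $L/\mu$ and that the ball contains $x$ and its poll points. Taylor's formula gives

$$\|\nabla F(x)\|\le\sqrt n\Big(\frac\Delta\alpha+\frac{L\alpha}{2\epsilon\mu}\Big).$$

If the test in Step 2 fails, we obtain

$$\epsilon\|\nabla F(x)\|\le\sqrt n\,(\gamma+L/2)\,\mu^a. \tag{20}$$

If it succeeds, then $\Delta/\alpha\ge\gamma\mu^a$ and $\|\nabla F(x)\|\le\sqrt n\,(1+L/(2\gamma))\Delta/\alpha$. The step taken then satisfies (5) with

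$$c=\min\Big\{\frac\gamma2,\ \frac{\gamma}{\sqrt n\,(2\gamma+L)}\Big\}.$$

*(i)* Take a ball containing all iterates and poll points, and let $L=L_0+L_1$. Within a stage, each step decreases $F$ by at least a fixed positive amount. So every stage is finite and $\mu\to0$.

Let $\chi$ be given by Lemma 3.2 for the closure of the iterates. At an infeasible iterate, a most violated constraint has $w_i\ge1/(m+1)$. Constraints with $g_i<-\chi$ have $w_i\le e^{-\chi/\mu}$. Hence, for some constant $C$,

$$\epsilon\|\nabla F(x)\|\ \ge\ \frac{\chi}{m+1}-C\big(\epsilon+e^{-\chi/\mu}\big).$$

If $\epsilon$ were halved infinitely often, this would contradict (20).

So from some stage on, $\epsilon$ is constant and every stage ends at a feasible point. From there the algorithm generates a run of Scheme SM with $a<1$. By Theorem 4.1 the run has finite length. Its limit is feasible, hence a KKT point.

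*(ii)* Now $a\ge1$. Use Problem (10) with $\sigma_1=\sigma_2=\theta^q$ and $\epsilon=\epsilon_0$. Its constraints do not depend on $\eta$ or $\ell$, so neither does the constant $L_1$ for the ball of radius $2$ about the origin.

Put $L=L_1+1$ and $\Gamma=\sqrt5\,(\gamma+L/2)/\epsilon_0$, and choose $\eta$ and $\ell$ for this $\Gamma$ as in Theorem 5.1. For small $\alpha_0$ we have $L_0\mu\le1$ in all stages, so the Hessian bound $L/\mu$ is valid.

As long as the current point is in the unit ball and $\epsilon=\epsilon_0$, the next step satisfies (5), or else the stage ends with (6). By Theorem 5.1(ii),(iii) and Remark 5.3, these two conditions persist. Each stage is finite because $F$ is bounded below. The algorithm therefore generates a run of Scheme SM, and by Theorem 5.1(i) this run does not converge. □

## 7. Conclusions

For smoothing, quadratic penalty and barrier methods with gradient-related steps, the exponent of the inner tolerance decides whether bounded runs on subanalytic problems are guaranteed to converge. Under EMFCQ they are for every $a<1$, and for no $a\ge1$. In the derivative-free method of Section 6 this singles out the range $1/2<q<1$, where subsequential convergence is replaced by convergence of the whole sequence to one KKT point.

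Three questions remain open. Our theorems do not apply to Algorithm DeFCon exactly as stated in [15], since its steps need not satisfy (5) with a constant independent of $\mu$. For the same reason they do not apply to Newton-based interior point methods. Finally, the active gradients in (10) are linearly dependent at the solutions, and we do not know whether $a=1$ becomes admissible under linear independence and strict complementarity.
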